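# What does a blurred clock cost? On counting equivalent DAGs with approximately known tiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bang and Didelez showed that equivalence classes of DAGs restricted by a tiered ordering can be handled like unrestricted classes. In particular, their members can be counted in polynomial time. We determine how far this extends when the tiers are reliable only up to a tolerance $d$. With $n$ nodes and at most $m$ nodes per tier, the restricted class can be counted in time $(m+1)^d n^{O(1)}$. Our main result is that, under the Strong Exponential Time Hypothesis, the exponent $d$ is optimal up to an additive constant. Under the Exponential Time Hypothesis, no running time $f(d)n^{o(d)}$ is possible. The lower bounds hold for complete CPDAGs, and they also apply to the relative multiplicities of parent sets used in causal effect estimation.

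## 1 Introduction

This paper concerns equivalence classes of causal DAGs that have been narrowed down by knowledge about time. An equivalence class is represented by a completed partially directed acyclic graph (CPDAG). Background knowledge restricts it to a subclass, represented by a maximally oriented partially directed acyclic graph (MPDAG) (Meek, 1995). The DAGs of a CPDAG can be counted in polynomial time, whereas counting those of an MPDAG is #P-hard (Wienöbst et al., 2021).

Bang and Didelez (2023) identified an important case on the tractable side. They proved that tiered knowledge yields a chain graph with chordal components, so that methods for CPDAGs, including counting, remain available.

In a cohort study, however, the recorded time of a variable need not be the time at which it took its value. A diagnosis may lag behind the onset of a disease, and a questionnaire may refer to an earlier period. Bang and Didelez suggest resolving doubts about an ordering by coarsening it. But if every wave may overlap with the next, coarsening merges all waves. It is more informative to keep the recorded tiers and to trust only differences larger than some tolerance $d$.

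We show that each unit of tolerance multiplies the cost of counting by the size of a tier. The upper bound follows readily from known methods, and our contribution is the matching lower bound. For unbounded tolerance, #P-hardness was recently established in the language of semiorders (arXiv:2612.36748). That result leaves room for a running time such as $2^d n^{O(1)}$, under which a small tolerance would be harmless even for large tiers. We rule out such running times, and even $f(d)\,m^{d-\log d}\,n^{O(1)}$.

Section 2 defines the problem and Section 3 states the bounds. Section 4 presents the construction behind the lower bound, and Section 5 discusses earlier work. Terminology and cited results are collected in Sections A and B of the Supplement, and the proofs are in Sections C and D.

## 2 Tiers with a tolerance

Let $\mathbf V$ be a set of $n$ nodes and let $\tau:\mathbf V\to\{1,\dots,T\}$ be a tiered ordering. We write $n_t$ for the size of tier $t$, and $m=\max_t n_t$. The labels represent times, so tiers may be empty.

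**Definition 1 (Tolerance).** For an integer $d\ge0$, the background knowledge $\mathcal K(\tau,d)$ forbids the edge $A\leftarrow B$ whenever $\tau(B)>\tau(A)+d$. It requires no edges.

Tiered knowledge is the case $d=0$. If each recorded tier is within $r$ of the true tier, then $\mathcal K(\tau,2r)$ is correct.

**Definition 2 (Size of the restricted class).** For a CPDAG $\mathcal C$, let $\#(\mathcal C,\tau,d)$ be the number of DAGs in its equivalence class that contain no edge forbidden by $\mathcal K(\tau,d)$.

The structural results for tiered knowledge are lost already at $d=1$.

**Example 1.** Let $\mathcal C$ be the undirected graph on $A,B,C,D$ in which only $A$ and $D$ are non-adjacent. Let $\tau(A)=1$, $\tau(C)=\tau(D)=2$, $\tau(B)=3$ and $d=1$. The knowledge orients $A\to B$. Meek's first rule adds $B\to D$ and nothing else.

The restricted class consists of the three DAGs with topological orders $CABD$, $ACBD$ and $ABCD$. Hence the MPDAG also contains $C\to D$, and it has the partially directed cycle $A\to B-C-A$. Neither Lemma 1 nor Theorem 1 of Bang and Didelez (2023) extends to this setting.

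## 3 The cost of a tolerance

Despite Example 1, counting remains polynomial for every fixed tolerance.

**Theorem 1.** For every CPDAG $\mathcal C$, the number $\#(\mathcal C,\tau,d)$ can be computed in time $(m+1)^d n^{O(1)}$.

The algorithm tabulates how many nodes have been used from each of $d+1$ consecutive tiers. Our main result says that no method is substantially faster. The hypotheses SETH and ETH are recalled in Section A.

**Theorem 2.** There is an absolute constant $c_0$ such that the following hold for computing $\#(\mathcal C,\tau,d)$, even if $\mathcal C$ is required to be complete.

1. Under SETH, for every $c\ge0$ and every fixed $d\ge3c+c_0$, no algorithm runs in time $O(m^{\,d-3c-c_0}\,n^c)$.
2. Under ETH, no algorithm runs in time $f(d)\,n^{o(d)}$, for any function $f$.
3. Unless $\mathrm{FPT}=\mathrm W[2]$, no algorithm runs in time $f(d)\,n^{O(1)}$, for any computable $f$.

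Thus, whatever fixed polynomial in $n$ we allow, the exponent of $m$ cannot fall below $d-O(1)$. In terms of $n$ alone, the optimal exponent lies between $d/3-O(1)$ and $d+O(1)$ under SETH.

### 3.1 IDA with a tolerance

The IDA approach (Maathuis et al., 2009) reports a multiset of possible causal effects, obtained from the parent sets in the DAGs of a class. Corollary 3 of Bang and Didelez (2023) shows that the joint IDA algorithm for CPDAGs gives the correct ratios of multiplicities under tiered knowledge. With a tolerance, these ratios are as hard to obtain as the size of the class.

**Corollary 1.** Theorem 2, with a larger $c_0$, also holds for computing the exact fraction of DAGs in the restricted class in which a given node has no parents.

### 3.2 Partial orders of bounded width

The linear extensions of a partial order of width $w$ can be counted in time $n^{w+O(1)}$ by dynamic programming. Our construction shows that a linear exponent is necessary.

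**Corollary 2.** Under ETH, the linear extensions of a partial order with $n$ elements and width $w$ cannot be counted in time $f(w)\,n^{o(w)}$.

## 4 Computing with tiers

We prove Theorem 2 by using the sequence of tier sizes as a program. Modulo a prime $p$, a window of $d+1$ tiers can store a polynomial in $d-1$ variables whose degree is of order $p$. Tiers of size $p$ pass the polynomial on unchanged, and tiers of other sizes modify it.

### 4.1 Elementary steps

Call a word over $\{1,\dots,T\}$ *admissible* if no letter $t$ occurs anywhere before a letter smaller than $t-d$. Let $W_d(n_1,\dots,n_T)$ be the number of admissible words with $n_t$ copies of each letter $t$. The DAGs of a complete CPDAG correspond to the total orders of its nodes, so for complete $\mathcal C$,

$$\#(\mathcal C,\tau,d)=W_d(n_1,\dots,n_T)\prod_t n_t!\,. \tag{1}$$

**Lemma 1.** Put $c_t=1-\sum_{t-d\le s<t}x_s$, with $x_s=0$ for $s<1$. Then $W_d(n_1,\dots,n_T)$ is the coefficient of $\prod_t x_t^{n_t}$ in

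$$\prod_{t=1}^T\frac{c_t}{c_t-x_t}. \tag{2}$$

Fix $k\ge1$ and a prime $p$. We work in $\mathbb F_p[X_1,\dots,X_k]$ and write

$$X_0=0,\qquad X_{k+1}=1,\qquad \delta_i=X_{i+1}-X_i\quad(0\le i\le k),\qquad \partial_a=\partial/\partial X_a .$$

**Definition 3 (Elementary step).** An elementary step replaces a polynomial $h$ by one of the following:

- (S1) $\delta_i^{\,e}h$, where $e$ is an integer with $|e|<p$ and the result is a polynomial;
- (S2) $\partial_a\big((X_a-X_{a-\varepsilon})h\big)$, where $1\le a\le k$ and $\varepsilon=\pm1$.

**Theorem 3.** Let $h_0=1,h_1,\dots,h_\ell$, with $\ell\ge1$, be obtained by successive elementary steps, and suppose that all have total degree less than $p-2k-2$. From the list of steps alone one can construct, in polynomial time, tier sizes $n_1,\dots,n_T<2p$ with $T=O(k^2\ell)$ and

$$W_{k+1}(n_1,\dots,n_T)\equiv h_\ell(1,\dots,1)\pmod p .$$

The tolerance exceeds the number of variables by just one, and it does not depend on the number of steps.

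### 4.2 Gates

Fix $D<p$ and consider polynomials of total degree at most $D$. For $1\le a\le k$ and $b\in\{0,\dots,k+1\}\setminus\{a\}$, this space has the basis $(X_a-X_b)^j\mu$, where $\mu$ is a monomial not involving $X_a$ and $j+\deg\mu\le D$.

**Definition 4 (Gate and program).** For a function $\varphi:\{0,\dots,D\}\to\mathbb F_p$, the gate $G_{a,b}(\varphi)$ is the linear map that multiplies $(X_a-X_b)^j\mu$ by $\varphi(j)$. A *program* is a sequence of gates and of multiplications by powers $(1-X_a)^e$, where the exponents $e\ge0$ sum to at most $D$. Its *value* is obtained by applying it to $1$ and evaluating at $(1,\dots,1)$.

For $b=a\pm1$, three elementary steps give the gate with $\varphi(j)=j+\kappa$. The next lemma shows that products of these functions give every function without zeros. It needs a prime only linear in $D$, which is essential for the sharp exponent.

**Lemma 2.** Let $D\ge1$ and let $p>6D+1$ be prime. The vectors $(\kappa,\kappa+1,\dots,\kappa+D)$, for $1\le\kappa\le p-2D$, generate the multiplicative group $(\mathbb F_p^\times)^{D+1}$.

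**Lemma 3.** Let $D\ge2k+2$ and let $p>6D+1$ be prime. The value of a program with $g\le D$ operations can be computed in time $p^{O(1)}$ from $p-1$ values of $W_{k+1}$. Each of these has $O(gk^3p^2)$ tiers, all of size less than $2p$.

### 4.3 Encoding a hard problem

**Definition 5 (Covering problem).** Given positive integers $K,N,s$ and sets $S_{l,i}\subseteq\{0,\dots,N-1\}$ for $1\le l\le s$ and $1\le i\le K$, count the tuples $v\in\{0,\dots,N-1\}^K$ such that for every $l$ there is an $i$ with $v_i\in S_{l,i}$.

This is the counting version of the $K$-orthogonal vectors problem. Exhaustive search examines $N^K$ tuples. The following reduction, which is unconditional, implies Theorem 2.

**Theorem 4.** Put $d=K+2$ and $D=d^2(N+s)$. The covering problem can be solved in time $D^{O(1)}$ using $O(dD)$ values $\#(\mathcal C,\tau,d)$. In each of them $\mathcal C$ is complete, $m=O(D)$ and $n=O(d^4sD^3)$. All implied constants are absolute.

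## 5 Relation to other work

Sharma (2023) adapted the algorithm of Wienöbst et al. (2021) to background knowledge. The resulting algorithm is fixed-parameter tractable in the largest number of nodes in a clique that take part in the knowledge. That parameter can be as large as $n$ even for $d=0$. Theorem 1 combines Sharma's recursion with the standard dynamic programme for linear extensions.

For complete CPDAGs, our problem is that of counting the linear extensions of a semiorder. Counting linear extensions is #P-complete in general (Brightwell and Winkler, 1991), and for orders of height or dimension two (Dittmer and Pak, 2018). The closest earlier result is #P-completeness for semiorders (arXiv:2612.36748), proved by recovering a permanent from the counts for semiorders indexed by primes. We make no claim to #P-hardness as a new result. Liu and Meng (2026) prove a related theorem for perfect matchings in unit interval graphs. We know of no earlier lower bound in terms of the tolerance.

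Eiben et al. (2019) showed that counting linear extensions is fixed-parameter intractable in the treewidth of the cover graph, and tractable in the treewidth of the incomparability graph. In our setting the latter treewidth is less than $(d+1)m$. Their positive result therefore requires both $d$ and $m$ to be small, and Theorem 2 shows that the requirement on $m$ cannot be dropped.

Several ideas in our proofs come from elsewhere. Counting modulo primes and then applying the Chinese remainder theorem goes back, for linear extensions, to Brightwell and Winkler. Dittmer and Pak simulate circuits modulo a prime, using blocks whose sizes are close to prime powers. Lemma 1 uses the classical decomposition of a word at its left-to-right maxima. Lemma 2 concerns linear recurrences for the discrete logarithm, and evaluating at roots of unity is a standard approach to such questions (e.g. Ding et al., 1998). The reduction from satisfiability to the covering problem follows Williams (2005) and Pătraşcu and Williams (2010).

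## 6 Discussion

The benefits of tiered knowledge respond differently to imprecise timing. The chain graph structure is lost at tolerance one. Efficient counting is lost gradually, at the rate of one factor of the tier size per unit of tolerance, and under SETH this rate cannot be improved. More accurate timing therefore has a computational value in addition to the orientations it provides.

Our bounds concern exact counts in the worst case. They do not affect the construction of the MPDAG by Meek's four rules, and they do not exclude approximate counting. The hard instances have large tiers and some empty ones. We have not determined the optimal running time when $m$ is fixed and $d$ grows, or when every tier must be non-empty.

## References

- Bang, C. W. and Didelez, V. (2023). Do we become wiser with time? On causal equivalence with tiered background knowledge. *UAI*. arXiv:2306.01638.
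- Brightwell, G. and Winkler, P. (1991). Counting linear extensions. *Order* 8.
- Ding, C., Helleseth, T. and Shan, W. (1998). On the linear complexity of Legendre sequences. *IEEE Trans. Inform. Theory* 44.
- Dittmer, S. and Pak, I. (2018). Counting linear extensions of restricted posets. arXiv:1802.06312.
- Downey, R. G. and Fellows, M. R. (1995). Fixed-parameter tractability and completeness I: Basic results. *SIAM J. Comput.* 24.
- Eiben, E., Ganian, R., Kangas, K. and Ordyniak, S. (2019). Counting linear extensions: Parameterizations by treewidth. *Algorithmica* 81.
- Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62.
- *Linear extensions of interval orders: exact counting, a limit theorem and complexity* (2026). Preprint, arXiv:2612.36748.
- Liu, C. and Meng, B. (2026). Hidden circuits and exact counting in ordered graphs. arXiv:2609.18132.
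- Maathuis, M. H., Kalisch, M. and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Ann. Statist.* 37.
- Meek, C. (1995). Causal inference and causal explanation with background knowledge. *UAI*.
- Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.
- Sharma, V. S. (2023). Counting Markov equivalent directed acyclic graphs consistent with background knowledge. *UAI*. arXiv:2206.06744.
- Wienöbst, M., Bannach, M. and Liśkiewicz, M. (2021). Polynomial-time algorithms for counting and sampling Markov equivalent DAGs. *AAAI*.
- Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.

# Supplement

## A Terminology

**Graphs.** Two DAGs are equivalent if they have the same skeleton and v-structures. The CPDAG of a class, or the MPDAG of a restricted class, directs exactly those edges on which all members agree. Its chain components are the connected components of its undirected part.

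**Orders.** An ordering of a set of nodes is *admissible* if its word of tier labels is admissible. The *width* of a partial order is the largest size of an antichain.

**Complexity.** ETH states that, for some $\eta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$. SETH states that for every $\eta>0$ there is an $r$ such that $r$-SAT cannot be solved in time $O(2^{(1-\eta)\nu})$ (Impagliazzo and Paturi, 2001). Operations on tier labels count as single steps.

**Power series.** We write $[x^j]f$ for the coefficient of $x^j$ in $f$. It is a series in the remaining variables.

## B Previous results

### B.1 Counting with background knowledge

We use the following from Sharma (2023, Proposition 3.4, Lemmas 4.5, 4.13 and 4.14, and Section 5), which builds on Wienöbst et al. (2021).

Suppose that directions are prescribed for some undirected edges of a CPDAG. The number of consistent DAGs is the product of the corresponding numbers $\#(G)$ over the chain components $G$, and

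$$\#(G)=\sum_Q\Phi(Q)\prod_{H\in\mathcal H(G,Q)}\#(H).$$

Here $Q$ ranges over those maximal cliques of $G$ that pass a consistency test, and $\mathcal H(G,Q)$ is a family of smaller connected chordal induced subgraphs. The number $\Phi(Q)$ counts the orderings of $Q$ that respect the prescribed directions and have no initial segment in a certain chain $R_1\subsetneq\dots\subsetneq R_l\subsetneq Q$. The tests, families and chains are computable in polynomial time, and the recursion meets $O(n)$ distinct subgraphs.

### B.2 Dominating sets

Deciding whether a graph has a dominating set of size at most $K$ is W[2]-complete with parameter $K$ (Downey and Fellows, 1995).

## C Proofs for Section 3

### C.1 Proof of Theorem 1

If a directed edge of $\mathcal C$ is forbidden, the answer is zero. Otherwise, by Section B.1, it suffices to compute $\Phi(Q)$ within the stated time.

Let $\Psi(S)$ be the number of admissible orderings of a node set $S$. As in (1), we obtain it by counting admissible words, which we build from left to right. Let $t$ be the smallest letter with copies still unused. All smaller letters are exhausted, and no letter above $t+d$ has been used. The next letter can be any available letter in $\{t,\dots,t+d\}$.

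The state is therefore given by $t$ and the numbers of used copies of these $d+1$ letters. There are at most $n(m+1)^{d+1}$ non-final states, each with at most $n$ transitions, and all counts are at most $n!$. So $\Psi(S)$ is computable in time $(m+1)^dn^{O(1)}$.

Put $R_{l+1}=Q$. Let $\Phi_j$ count the admissible orderings of $R_j$ with no initial segment among $R_1,\dots,R_{j-1}$. Classifying the other admissible orderings by their shortest such segment gives

$$\Phi_j=\Psi(R_j)-\sum_i\Phi_i\,\Psi(R_j\setminus R_i).$$

The sum is over those $i<j$ for which $\tau(A)\le\tau(B)+d$ for all $A\in R_i$ and $B\in R_j\setminus R_i$. Thus $\Phi(Q)=\Phi_{l+1}$ requires $O(n^2)$ values of $\Psi$. ∎

### C.2 Proof of Theorem 2

We use Theorem 4, whose proof in Section D does not depend on this section. Let its reduction take time $O(D^{c_1})$, with $c_1\ge1$, and put $c_0=c_1+5$.

Fix $d\ge3$ and $r$, and let $K=d-2$. Consider an $r$-CNF formula with $\nu$ variables and $s=O(\nu^r)$ clauses. After adding fewer than $K$ dummy variables, split the variables into $K$ equal groups. Each group has $N=2^{\lceil\nu/K\rceil}$ assignments. Let $S_{l,i}$ consist of the assignments to group $i$ that make a literal of clause $l$ true. The formula is satisfiable exactly when the covering problem has a positive answer.

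As $d$ and $r$ are fixed, $D=O(N)$ and $s=N^{o(1)}$. The reduction takes time $O(N^{c_1})$ and makes $O(N)$ calls, each with $m=O(N)$ and $n\le N^{3+o(1)}$.

*Part 1.* The supposed algorithm answers all calls in time

$$N^{1+(d-3c-c_0)+3c+o(1)}=O(N^{d-3}).$$

Also $c_1\le d-3$. So $r$-SAT is solved in time $O(N^{K-1})=O(2^{(1-1/K)\nu})$. As $K$ does not depend on $r$, this contradicts SETH.

*Part 2.* Suppose that the running time is $f(d)n^{\gamma(d)}$ with $\gamma(d)/d\to0$. For each fixed $d$, we solve 3-SAT in time $O(N^{c_1+1+4\gamma(d)})$. For any $\eta>0$, this is $O(2^{\eta\nu})$ once $d$ is large enough, contradicting ETH.

*Part 3.* Given a graph with $N$ vertices, put $s=N$ and let $S_{l,i}$ be the closed neighbourhood of the $l$-th vertex. The covering problem has a positive answer exactly when there is a dominating set of size at most $K$. Theorem 4 and the supposed algorithm would make this problem fixed-parameter tractable, so $\mathrm{FPT}=\mathrm W[2]$ by Section B.2. ∎

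### C.3 Proof of Corollary 1

Let $\mathcal C$ be complete, and let $V$ be a node with the smallest label. The DAGs in which $V$ has no parents correspond to the admissible orderings of $\mathbf V\setminus\{V\}$. Their fraction is $\Psi(\mathbf V\setminus\{V\})/\Psi(\mathbf V)$.

Delete $V$ and repeat. The product of the $n$ fractions is $1/\Psi(\mathbf V)$, and deletion increases neither $m$ nor $d$. Hence counting costs at most a factor $n$ more than computing a fraction, apart from polynomial overhead. In part 1 this increases $c$ by at most an absolute constant, which is absorbed by $c_0$. ∎

### C.4 Proof of Corollary 2

Order each tier as a chain, and also put $A<B$ whenever $\tau(B)>\tau(A)+d$. This is a partial order whose linear extensions correspond to the admissible words. An antichain meets at most $d+1$ tiers, each in one node, so the width is at most $d+1$. The claim follows from (1) and part 2 of Theorem 2. ∎

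## D Proofs for Section 4

### D.1 Proof of Lemma 1

Cut a word before each letter that is larger than all earlier letters. The pieces have increasing first letters. The word is admissible exactly when each piece with first letter $t$ uses only letters from $\{t-d,\dots,t\}$.

Conversely, choosing at most one such piece for each $t$ and concatenating them gives an admissible word with exactly these pieces. The generating function for the choice at $t$ is

$$1+\frac{x_t}{c_t-x_t}=\frac{c_t}{c_t-x_t}.\qquad∎$$

### D.2 Proof of Theorem 3

We reduce (2) modulo $p$ and extract coefficients from the last tier to the first. The variables of empty tiers can be set to zero.

Write $f\approx g$ if $f=gF$, where $F$ is a power series in the $p$-th powers of the variables and has constant term $1$.

**Lemma D.1.** Let $x$ be a variable.

(a) Let $g$ be a polynomial of degree less than $p$ in $x$. Let $c$ be an affine form with constant term $1$ that does not involve $x$. If $f\approx g/(c-x)$, then $[x^{p-1}]f\approx g|_{x=c}$.

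(b) If $f\approx g$, then $[x]f\approx[x]g$.

*Proof.* For coefficients of degree less than $p$ in $x$, we may replace $F$ by $F|_{x=0}$. This proves (b). For (a), we have

$$[x^{p-1}]\frac{x^j}{c-x}=c^{j}c^{-p}\qquad(0\le j<p).$$

In characteristic $p$, the factor $c^{-p}$ is a series in $p$-th powers with constant term $1$. ∎

**The construction.** Let $d=k+1$. A *round* consists of $k+2$ consecutive tiers. It has main tiers with variables $z_0,\dots,z_k$ and one spare tier with variable $y$, arranged in one of the layouts

$$L_b=(z_0,\dots,z_{b-1},\,y,\,z_b,\dots,z_k),\qquad 0\le b\le k+1 .$$

Each round has its own variables. Unless stated otherwise, its main tiers have size $p$ and its spare tier is empty.

A *sweep* consists of rounds $L_{k+1},L_k,\dots,L_0$, followed by one empty tier. Each elementary step is represented by a sweep, modified as follows.

- For (S1), the tier $z_i$ in the first round of the sweep has size $p-e$.
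- For (S2) with $\varepsilon=1$, the round $L_a$ is *marked*. We put $j=a-1$ and $j'=a$.
- For (S2) with $\varepsilon=-1$, the round $L_a$ is replaced by three copies, of which the middle one is marked. We put $j=a$ and $j'=a-1$.

In a marked round, $y$ has size $1$ and $z_j$ has size $p-1$.

The whole sequence consists of:

1. an initial round $L_0$, in which $z_0$ is empty and $z_1,\dots,z_k$ have size $1$, followed by one empty tier;
2. the sweeps for steps $\ell,\ell-1,\dots,1$, in this order;
3. a final round $L_{k+1}$, whose main tiers have size $p-1$.

There are $O(k^2\ell)$ tiers, all of size less than $2p$.

**The factors of a round.** Say that tier $t$ *sees* the tiers $t-d,\dots,t-1$, whose variables occur in $c_t$. A tier sees all earlier tiers in its own round. If the preceding round is contiguous with it, the tier also sees exactly those tiers of that round whose position within the round is later than its own.

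We use primes for the preceding round. The three possible transitions give the following.

| Transition | $z_i$ sees in the preceding round | $y$ sees in the preceding round |
|---|---|---|
| $L_{b+1}$, then $L_b$ | $z'_{i+1},\dots,z'_k$, and $y'$ if $i<b$ | $y',z'_{b+1},\dots,z'_k$ |
| $L_b$, then $L_b$ | $z'_{i+1},\dots,z'_k$, and $y'$ if $i<b$ | $z'_b,\dots,z'_k$ |
| $L_0$, empty tier, $L_{k+1}$ | $z'_{i+1},\dots,z'_k$ | not needed, as $y$ is empty |

For a given round and $0\le i\le k$, let $B_{i+1}$ be $1$ minus the sum of the variables of the preceding round that $z_i$ sees. Then $B_{k+1}=1$. Write $B=(B_1,\dots,B_k)$, and let $B^+$ be the corresponding vector for the next round.

Put $w_i=z_i$, except that $w_{j'}=z_{j'}+y$ in a marked round. The round before a marked round is unmarked. By the table, $y$ and $z_{j'}$ therefore see the same non-empty tiers of that round. They are adjacent, so in (2) the denominator of the earlier one cancels the numerator of the later one. The factors of any round thus have the product

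$$\Pi=\prod_{i=0}^k\frac{B_{i+1}-w_0-\dots-w_{i-1}}{B_{i+1}-w_0-\dots-w_i}. \tag{3}$$

Next we apply the table to the round after a marked round. For $\varepsilon=1$, the term $-y$ occurs in $B_i^+$ exactly when $i<a$. For $\varepsilon=-1$, it occurs exactly when $i\le a$. In both cases,

$$B_i^+=1-w_i-\dots-w_k+\varepsilon y\,\mathbb 1_{i=a}\qquad(1\le i\le k). \tag{4}$$

For an unmarked round, (4) holds without the last term.

Put $\rho=1-w_0-\dots-w_k$, which is the last denominator in (3). Let $\tilde z_0=z_0+\rho$, and let $\tilde z_i=z_i$ for $i\ge1$. Taking differences in (4) gives

$$\delta_i(B^+)=\tilde z_i+y\,\mathbb 1_{i=j}\qquad(0\le i\le k), \tag{5}$$

again without the last term for an unmarked round.

**Lemma D.2.** Let $u_0,\dots,u_k\ge0$, and let $g$ be a polynomial in $z_0,\dots,z_k,y$ with $\deg g+\sum_iu_i+k+1<p$. If $f\approx g\,\Pi\prod_i\tilde z_i^{\,u_i}$, then

$$\Big[\prod_i z_i^{\,u_i+p-1}\Big]f\;\approx\;\Delta(B)\cdot g|_{w=\delta(B)},\qquad\text{where }\Delta=\prod_{i=0}^k\delta_i .$$

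The substitution replaces $z_0,\dots,z_k$ so that $w_i=\delta_i(B)$ for all $i$, and leaves $y$ unchanged.

*Proof.* For $i\ge1$, remove the factor $z_i^{u_i}$ and lower the exponent to be extracted to $p-1$.

The only denominator containing $z_k$ is $\rho$. By Lemma D.1(a), extracting $z_k^{p-1}$ removes this denominator and substitutes the solution of $\rho=0$ for $z_k$. This turns $\tilde z_0$ into $z_0$, so we can now remove $z_0^{u_0}$ as well.

Continue with $z_{k-1},\dots,z_0$. Each time, exactly one remaining denominator contains the variable, and it has the form required by Lemma D.1(a). The numerator has total degree less than $p$ at the start, and affine substitutions do not increase the degree.

Together, the substitutions make all denominators of (3) vanish, which means $w_i=\delta_i(B)$. The $i$-th numerator of (3) is the $i$-th denominator plus $w_i$, so it becomes $\delta_i(B)$. ∎

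**The induction.** Say that a round *carries* $h$ if extracting the prescribed powers from the factors of this round and all later rounds leaves a series $\approx(\Delta h)(B)$.

The final round carries $1$, by Lemma D.2 with all $u_i=0$ and $g=1$. Now consider a round in a sweep, and suppose that its successor carries $h$. By (4), the substitution $w=\delta(B)$ turns $B^+$ into $B$, except that in a marked round the $a$-th coordinate becomes $B_a+\varepsilon y$.

*Unmarked round.* Let $z_i$ have size $p-e$ and let the other main tiers have size $p$. An unmodified round is the case $e=0$. By (5),

$$(\Delta h)(B^+)=\tilde z_0\cdots\tilde z_k\,h(B^+).$$

If $e\ge0$, multiply by $z_i^e$ and raise the exponent to be extracted to $p$. Then apply Lemma D.2 with $u_0=\dots=u_k=1$ and $g=z_i^e\,h(B^+)$.

If $e<0$, apply it with $u_i=1-e$, the other entries of $u$ equal to $1$, and $g=(\delta_i^eh)(B^+)$.

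In both cases the round carries $\delta_i^eh$.

*Marked round.* By (5),

$$(\Delta h)(B^+)=(\delta_jh)(B^+)\prod_{i\ne j}\tilde z_i .$$

Apply Lemma D.2 with $u_j=0$, the other $u_i=1$, and $g=(\delta_jh)(B^+)$. We obtain

$$\Delta(B)\cdot(\delta_jh)(B_1,\dots,B_a+\varepsilon y,\dots,B_k).$$

By Lemma D.1(b), extracting the coefficient of $y$ shows that the round carries $\varepsilon\,\partial_a(\delta_jh)$. Since $\varepsilon\delta_j=X_a-X_{a-\varepsilon}$, this is step (S2).

In each application, $\deg g+\sum_iu_i+k+1$ is at most $2k+2$ plus the larger of the degrees before and after the step. It is therefore less than $p$.

It follows that the successor of the initial round carries $h_\ell$. In the initial round,

$$(\Delta h_\ell)(B^+)=z_1\cdots z_k\,(1-z_1-\dots-z_k)\,h_\ell(B^+).$$

All other remaining factors have constant term $1$, and $B^+=(1,\dots,1)$ at $z=0$. The coefficient of $z_1\cdots z_k$ is therefore $h_\ell(1,\dots,1)$. ∎

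### D.3 Proof of Lemma 2

Suppose that the vectors generate a proper subgroup. It lies in a subgroup of prime index $r$, where $r$ divides $p-1$. Let $\lambda:\mathbb F_p^\times\to\mathbb F_r$ be a discrete logarithm reduced modulo $r$. Then there are $\alpha_0,\dots,\alpha_D\in\mathbb F_r$, not all zero, such that

$$\sum_{j=0}^D\alpha_j\lambda(\kappa+j)=0\qquad(1\le\kappa\le p-2D). \tag{6}$$

Over $\mathbb F_r$, define

$$A(z)=\sum_{j=0}^D\alpha_jz^{2D-j},\qquad \Lambda(z)=\sum_{x=1}^{p-1}\lambda(x)z^x .$$

Let $R$ be the remainder of $A\Lambda$ modulo $z^p-1$. With exponents read modulo $p$, the left side of (6) is the coefficient of $z^{\kappa+2D}$ in $R$. Hence $\deg R\le2D$.

Let $\xi$ be any of the $p-1$ primitive $p$-th roots of unity in an algebraic closure of $\mathbb F_r$. Since $\sum_{x=1}^{p-1}\xi^x=-1$, we have for every $a\in\mathbb F_p^\times$

$$\Lambda(\xi^a)=\sum_{x=1}^{p-1}\big(\lambda(x)-\lambda(a)\big)\xi^x=\Lambda(\xi)+\lambda(a). \tag{7}$$

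Taking $a=2$ shows that every such $\xi$ is a root of

$$R(z^2)A(z)-R(z)A(z^2)-\lambda(2)A(z)A(z^2).$$

This polynomial has degree at most $6D<p-1$, so it is zero. The rational function $\theta=R/A$ therefore satisfies $\theta(z^2)=\theta(z)+\lambda(2)$.

The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. It doubles under $z\mapsto z^2$ and is unchanged by adding a constant. Hence $\theta$ is constant.

Now fix $\xi$. The polynomial $A$ has at most $D$ non-zero roots, so $\Lambda(\xi^a)=\theta$ for at least $p-1-D$ values of $a$. By (7), $\lambda$ is constant on these values. But $\lambda$ takes each value exactly $(p-1)/r$ times, and

$$(p-1)/r\le(p-1)/2<p-1-D .$$

This is a contradiction. ∎

### D.4 Proof of Lemma 3

Gates preserve every bound on the total degree. Hence all polynomials produced by a program have degree at most $D$, whatever functions its gates use.

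*Removing zeros.* In every gate, replace each value $\varphi(j)=0$ by a common parameter $\omega$. The value of the program becomes a polynomial $P(\omega)$ of degree at most $g<p-1$. The required value is

$$P(0)=-\sum_{\omega\in\mathbb F_p^\times}P(\omega).$$

It thus suffices to treat $p-1$ programs whose gate functions have no zeros.

*Reducing to adjacent variables.* The gate $G_{a,b}(j\mapsto t^j)$ is the substitution $X_a\mapsto X_b+t(X_a-X_b)$. On two adjacent variables, maps of this form with $t=2,\tfrac12,-1$ give

$$(u,v)\mapsto(u,\,2v-u)\mapsto(v,\,2v-u)\mapsto(v,u).$$

The three corresponding gates, applied in reverse order, exchange the two variables. Their functions have no zeros.

Conjugating by $O(k)$ such exchanges turns any gate into one with $b=a\pm1$. For $b=0$ we move $X_a$ to position $1$, and for $b=k+1$ we move it to position $k$. In the same way, multiplication by $(1-X_a)^e$ becomes multiplication by $\delta_k^e$, which is a step (S1).

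*Reducing to elementary steps.* Let $b=a\pm1$, and let $\delta_i=\pm(X_a-X_b)$. For $1\le\kappa\le p-2D$, multiply by $\delta_i^{\kappa-1}$, apply (S2) with $a-\varepsilon=b$, and divide by $\delta_i^{\kappa-1}$. Since

$$\partial_a\big((X_a-X_b)^{j+\kappa}\mu\big)=(j+\kappa)(X_a-X_b)^{j+\kappa-1}\mu ,$$

the division is exact, and the three steps give $G_{a,b}(j\mapsto j+\kappa)$. The intermediate degrees are at most

$$D+\kappa-1\le p-D-1<p-2k-2 .$$

Composing gates with the same $a$ and $b$ multiplies their functions. By Lemma 2, every $\varphi$ without zeros can be written as

$$\varphi(j)=\prod_{\kappa=1}^{p-2D}(j+\kappa)^{e_\kappa},\qquad 0\le e_\kappa<p-1 .$$

We find the exponents in time $p^{O(1)}$ by tabulating discrete logarithms and solving a linear system over $\mathbb Z/(p-1)$. Each gate with $b=a\pm1$ therefore takes fewer than $3p^2$ elementary steps.

Each of the $p-1$ programs now consists of $O(gkp^2)$ elementary steps. Theorem 3 gives its value from one value of $W_{k+1}$ with $O(gk^3p^2)$ tiers. ∎

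### D.5 Proof of Theorem 4

Put $k=K+1$, so that $d=k+1$ and $D\ge2k+2$. Let $p>6D+1$ be prime. We represent a tuple $v$ by the monomial $\prod_{i=1}^KX_i^{Kv_i}$. The exponent of $X_k$ holds an auxiliary value $c\in\{0,\dots,K-1\}$. We use two subroutines, in which all factorials and binomial coefficients are invertible because $D<p$.

*Loading.* Suppose that $X_i$ does not occur in the current polynomial, and let $S\subseteq\{0,\dots,M\}$. Multiply by $(1-X_i)^M$. Then apply $G_{i,0}(\varphi)$, where $\varphi(j)=(-1)^j\binom Mj^{-1}$ for $j\in S$ and $\varphi(j)=0$ otherwise. These two operations multiply the polynomial by $\sum_{j\in S}X_i^j$.

*Testing.* Let $i\le K$ and $Q\subseteq\{0,\dots,N-1\}\times\{0,\dots,K-1\}$. Apply the following five gates, where unspecified values of $\varphi$ are zero.

1. $G_{k,i}$ with $\varphi(0)=1$. This substitutes $X_i$ for $X_k$.
2. $G_{i,0}$ with $\varphi(j)=2^j/j!$ for $j=Ku+c$ and $(u,c)\in Q$.
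3. $G_{i,k}$ with $\varphi(j)=2^{-j}$ for all $j$. This substitutes $(X_i+X_k)/2$ for $X_i$.
4. $G_{i,0}$ with $\varphi(j)=j!$ for $j$ divisible by $K$.
5. $G_{k,0}$ with $\varphi(j)=j!$ for $j<K$.

Consider $X_i^{Ku}X_k^c$ with $0\le c<K$, and note that $Ku+c$ determines $(u,c)$. If $(u,c)\notin Q$, the first two gates send this monomial to zero. Otherwise, the first three send it to

$$\sum_{\alpha+\beta=Ku+c}\frac{X_i^\alpha X_k^\beta}{\alpha!\,\beta!}.$$

The last two gates keep only the term with $\alpha=Ku$ and $\beta=c$, and restore its coefficient to $1$. So the test keeps the monomials with $(v_i,c)\in Q$ and deletes the others.

*The program.* For $i=1,\dots,K$, load $X_i$ with $S=\{0,K,\dots,K(N-1)\}$ and $M=K(N-1)$. This produces the sum of the monomials of all tuples. Then do the following for $l=1,\dots,s$.

1. Load $X_k$ with $S=\{0,\dots,K-1\}$ and $M=K-1$.
2. For each $i\le K$, test that $v_i\notin S_{l,i}$ if $i\le c$, and that $v_i\in S_{l,i}$ if $i=c+1$.
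3. Substitute $1$ for $X_k$, using $G_{k,k+1}$ with $\varphi(0)=1$ and all other values zero.

A pair $(v,c)$ passes the $K$ tests exactly when $c+1$ is the smallest $i$ with $v_i\in S_{l,i}$. Hence a remaining tuple keeps coefficient $1$ if it satisfies condition $l$, and disappears otherwise. The value of the program is the answer to the covering problem modulo $p$.

*Size.* The exponents of the multiplications sum to $K^2(N-1)+s(K-1)\le D$. The number of operations is $g=2K+s(5K+3)$, which is $O(ds)$ and at most $D$. By Lemma 3 and (1), we obtain the answer modulo $p$ from $p-1$ counts for complete CPDAGs with tolerance $d$. Each has $m<2p$ and $n=O(d^4sp^3)$.

Finally, $K\le\sqrt D$. By Chebyshev's estimates, there are therefore $K$ distinct primes that exceed $6D+1$ and are $O(D)$. Their product is larger than $N^K$, so the Chinese remainder theorem recovers the answer. In total we use $O(dD)$ counts, and all other computations take time $D^{O(1)}$. ∎
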